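\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\newtheorem{Claim}{Claim}

\def\Rset{{\mathbb R}}
\def\Kset{{\mathbb K}}

\numberwithin{equation}{section}

\begin{document}

\title[Critical Point Theorems Without Continuous Selections]{Nonsmooth Critical Point Theorems\\ Without Continuous Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be a locally Lipschitz functional on a Banach space $V\oplus W$ and let $\varphi(w)=\max_V\Phi(\cdot+w)$. By a theorem of Jabri, a minimizer of $\varphi$ yields a critical point of $\Phi$ if the maximizers admit a continuous selection. We only require an upper semi-continuous selection with compact values whose $q$th reduced cohomology vanishes outside a set of codimension $q+2$. This number is optimal for every $q$. The minimizer may be replaced by any homologically essential point of $\varphi$, and $\Phi$ need only be continuous when $\dim V<\infty$. No Palais-Smale condition is assumed.
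\end{abstract}

\maketitle

One way to avoid the Palais-Smale condition in a saddle point problem is to maximize first and minimize afterwards. Let a Banach space $E=V\oplus W$ be the direct sum of two closed subspaces, and let $\Phi\colon E\to\Rset$. Put
$$
\varphi(w)=\sup_{v\in V}\Phi(v+w),\qquad
V(w)=\big\{v\in V;\ \Phi(v+w)=\varphi(w)\big\}.
$$
The main theorem of Jabri \cite[Theorem 5]{J} concerns a locally Lipschitz $\Phi$ such that

\smallskip
\noindent(a) the sets $V(w)$ are nonempty;\\
(b) $\varphi$ has a global minimizer $\overline w$;\\
(c) $w\mapsto V(w)$ has a continuous selection $s$.
\smallskip

\noindent It asserts that $s(\overline w)+\overline w$ is a critical point of $\Phi$.

Condition (c) is restrictive. It can fail for a $C^1$-functional on $\Rset^2$ that is concave in $v$. We replace it by a much weaker condition on the topology of the sets of maximizers, and we weaken (b) as well. Here is a model case of what we obtain. Codimension and the weak slope $|d\Phi|$ are defined in Section~\ref{sec-tools}.

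\begin{thm}\label{thm-model}
Let $E=V\oplus W$ be reflexive, with $\dim V<\infty$, and let $\Phi\colon E\to\Rset$ be continuous. Assume that\\
\textup{(i)} $\Phi|_W$ is coercive;\\
\textup{(ii$^*$)} for $0\le q<\min(\dim V,\dim W)$, the set of those $w$ for which the reduced \v Cech group $\widetilde H^q(V(w))$ is nonzero has codimension at least $q+2$ in $W$;\\
\textup{(iii)} $\sup_{\|w\|\le R}\Phi(v+w)\to-\infty$ as $\|v\|\to\infty$, for every $R>0$;\\
\textup{(iv)} each functional $\Phi(v+\cdot)$ is weakly lower semi-continuous on $W$.

Then there is $u\in E$ such that
$$
|d\Phi|(u)=0\qquad\text{and}\qquad \Phi(u)=\min_{w\in W}\max_{v\in V}\Phi(v+w).
$$
In particular $0\in\partial\Phi(u)$ if $\Phi$ is locally Lipschitz, and $\Phi'(u)=0$ if $\Phi\in C^1$.
\end{thm}

Theorem 1 of \cite{J} is the special case where $\Phi\in C^1$ and

\smallskip
\noindent(ii) each functional $\Phi(\cdot+w)$ is quasi-concave on $V$.
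\smallskip

\noindent Under (ii) every $V(w)$ is convex, so the exceptional sets in (ii$^*$) are empty. The same is true if the sets $V(w)$ are just contractible. The concave Hilbert space case and the strictly quasi-concave case are due to Jabri and Moussaoui \cite{JM}. They asked whether (ii) is enough. The argument offered in \cite{J} uses a continuous selection, which need not exist (Example~\ref{ex-nosel}). Theorem~\ref{thm-model} confirms that the answer is positive. Moreover, it becomes false, even for polynomials, if $q+2$ is replaced by $q+1$ for a single $q$ (Example~\ref{ex-sharp}).

Our main result, Theorem~\ref{thm-main}, holds in arbitrary Banach spaces and contains \cite[Theorem 5]{J}. Besides minima of $\varphi$, it applies to mountain pass points and to saddle points of any finite index.

Section~\ref{sec-history} discusses earlier work. Section~\ref{sec-tools} gives the definitions and two topological lemmas. The main theorem and its consequences are proved in Section~\ref{sec-main}, together with a variant for weakly compact sets of maximizers. Section~\ref{sec-ex} contains the examples. One of them shows that \cite[Theorem 9]{J}, on infinite-dimensional $V$, needs an additional hypothesis.

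\section{The Background of the Method}\label{sec-history}

The procedure originates with Dolph \cite{Dolph}, who assumed that $\Phi$ has at most one maximizer on each fibre $w+V$. Uniqueness is also the basis of the saddle point reduction of Amann \cite{Amann}, where it comes from strong concavity. In that setting Li and Liu \cite{LL} identified the critical groups of $\varphi$ with those of $\Phi$, up to a shift. The papers \cite{JM,J} allow several maximizers. Related minimax theorems with two infinite-dimensional factors are in \cite{BM}.

The same difficulty appears in optimization. General estimates for the subdifferential of $\varphi$, from Danskin's theorem to the Banach space version in \cite{BQT}, involve a convex hull taken over all maximizers. They therefore do not produce a critical point of $\Phi$. Guo, Ye and Zhang \cite{GYZ} removed the convex hull for smooth finite-dimensional problems, with constraints, under concavity assumptions or inner semi-continuity of the maximizers.

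We borrow several ideas from topology. Acyclic values replace convex ones in the fixed point theorem of Eilenberg and Montgomery \cite{EM}, and in Vlasov's work on best approximation \cite{Vlasov}. Exceptional sets of small dimension come from Sklyarenko's form of the Vietoris-Begle theorem \cite{Skl}, and are familiar in fixed point theory \cite{Gor}. Detecting critical points of a continuous function by the homology of its sublevel sets goes back to Morse, and underlies Vichery's subdifferential \cite{Vic}. In finite dimensions, the direct image estimate of Kashiwara and Schapira \cite[Proposition 5.4.4]{KS} expresses a principle close to ours. Applied to the hypograph of $\Phi$, it involves the cohomology of the superlevel sets of $\Phi(\cdot+w)$. Our hypothesis concerns only the maximizers.

\section{Some Tools from Nonsmooth Analysis and Topology}\label{sec-tools}

For a locally Lipschitz $\Phi$ we use Clarke's notation \cite{Clarke}:
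$$
\Phi^\circ(u;e)=\limsup_{y\to u,\ t\downarrow0}\frac{\Phi(y+te)-\Phi(y)}{t},\qquad
\partial\Phi(u)=\big\{\xi\in E^*;\ \xi\le\Phi^\circ(u;\cdot)\big\}.
$$
The function $\Phi^\circ$ is upper semi-continuous (u.s.c.), and sublinear in $e$. By Lebourg's theorem, $\Phi(u+e)-\Phi(u)=\langle\xi,e\rangle$ for some $\xi\in\partial\Phi(y)$ with $y\in[u,u+e]$.

For a continuous $\Phi$, the \emph{weak slope} $|d\Phi|(u)$ of \cite{DM} is the supremum of all $\sigma\ge0$ for which there are $\delta>0$ and a continuous $\zeta\colon B(u,\delta)\times[0,\delta]\to E$ with
\begin{equation}\label{eq-slope}
\|\zeta(y,t)-y\|\le t,\qquad \Phi(\zeta(y,t))\le\Phi(y)-\sigma t.
\end{equation}
If $\Phi$ is locally Lipschitz, then $|d\Phi|(u)=0$ implies $0\in\partial\Phi(u)$, as one sees by taking $\zeta(y,t)=y+te$.

Fix any coefficient field $\Kset$. We write $H_*$ for singular homology, $H^*$ for \v Cech cohomology and $H_c^*$ for cohomology with compact supports. A tilde marks reduced groups. We use two standard facts \cite[Chapter 6]{Spanier}. First, $H^*(A,A_0)=H_c^*(A\setminus A_0)$ for a compact Hausdorff pair. Second, if $F$ is closed in an oriented $d$-manifold $Y$, then
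\begin{equation}\label{eq-dual}
H_k(Y,Y\setminus F)\cong H_c^{d-k}(F).
\end{equation}
Under this isomorphism, passing to a smaller $F$ corresponds to restriction. For $F=Y$ it is Poincar\'e duality, and the inclusion of an open subset then corresponds to extension by zero.

Below, $\dim$ is the covering dimension. A negative upper bound for the dimension of a set means that the set is empty.

\begin{thm}[Sklyarenko \cite{Skl}]\label{thm-skl}
Let $p$ be a continuous map of a compact Hausdorff space $G$ onto a compact metric space $Y$, and let $n\ge1$. Suppose that
$$
\dim\big\{y\in Y;\ \widetilde H^q(p^{-1}(y))\ne0\big\}\le n-q-2\qquad(0\le q<n).
$$
Then $p^*\colon H^n(Y)\to H^n(G)$ is injective.
\end{thm}

\begin{proof}
We recall the argument for this form of the theorem. A sheaf on $Y$ whose stalks vanish outside a set $M$ is a direct limit of subsheaves concentrated on compact subsets of $M$. Hence its cohomology vanishes in degrees above $\dim M$. It follows that $H^{n-1}(Y;p_*\Kset/\Kset)=0$, and that $H^{n-q-1}(Y;R^qp_*\Kset)=0$ for $1\le q<n$. By the first equality, $H^n(Y)$ injects into the term $E_2^{n,0}=H^n(Y;p_*\Kset)$ of the Leray spectral sequence. By the others, no differential arrives at this term.
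\end{proof}

\begin{defn}
Let $M\subset W$ and $m\geq 1$. If $\dim W<\infty$, we say that $M$ has \emph{codimension at least $m$} when $\dim M\le\dim W-m$. If $\dim W=\infty$, we require that for every finite-dimensional subspace $L_0$,
$$
\dim\big(M\cap(y+L_0)\big)\le\dim L_0-m
$$
for all $y$ in a residual subset of $W$.
\end{defn}

\begin{rk}
Let $W=W_1\oplus W_2$ with $\dim W_2=m$. The graph $M$ of a Lipschitz map $f\colon W_1\to W_2$ has codimension at least $m$. To see this for $\dim W=\infty$, put $n=\dim L_0$ and $\Theta(w_1+w_2)=w_2-f(w_1)$. For $z\in W_2$, the set $M\cap(y-z+L_0)$ is a translate of $\{l\in L_0;\ \Theta(y+l)=z\}$. For almost every $z$ it is empty if $n<m$, and has locally finite $(n-m)$-dimensional Hausdorff measure otherwise. So the admissible $y$ are dense. They form a $G_\delta$ set, because an open cover of $(M-y)\cap C$, with $C\subset L_0$ compact, remains a cover when $y$ moves slightly.

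By the sum theorem for dimension, countable unions of such graphs also have codimension at least $m$. If $\dim W=\infty$, a $\sigma$-compact set $M$ qualifies for every $m$, since $M+L_0$ is meagre.
\end{rk}

\begin{defn}
Let $U\subset W$ be open and let $X$ be a Hausdorff space. A mapping $T\colon U\to2^X$ is \emph{almost acyclic} if it is u.s.c.\ with nonempty compact values and if, for $0\le q<\dim W$, the set
$$
M_q=\big\{w\in U;\ \widetilde H^q(T(w))\ne0\big\}
$$
has codimension at least $q+2$.
\end{defn}

Continuous single-valued maps are almost acyclic. So are u.s.c.\ mappings with compact contractible values. The property passes to open subsets of $U$.

\begin{defn}
Let $\varphi$ be real-valued near $\overline w\in W$. Let $B_r$ be the open ball of $W$ with centre $\overline w$ and radius $r$, and put
$$
\Omega_r=\big\{w\in B_r;\ \varphi(w)<\varphi(\overline w)\big\}.
$$
We call $\overline w$ \emph{inessential} if, for every small $r>0$, the set $\Omega_r$ is nonempty and there is $\rho\in(0,r)$ such that $\widetilde H_k(\Omega_\rho)\to\widetilde H_k(\Omega_r)$ is zero for all $k\ge0$. Otherwise $\overline w$ is \emph{essential}.
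\end{defn}

\begin{rk}
For a continuous $\varphi$, with $c=\varphi(\overline w)$, the following points are essential.

1) Local minimizers, since $\Omega_r=\varnothing$ for small $r$.

2) Points of mountain pass type \cite{Hofer}. This means that $N\cap\{\varphi<c\}$ is nonempty and disconnected for every open $N\ni\overline w$. Indeed, if $\Omega_\rho$ lay in one component $C$ of $\Omega_r$, then $N=B_\rho\cup C$ would violate this condition.

3) Saddle points. Let $W=W_1\oplus W_2$ with $1\le\dim W_1<\infty$. Suppose that, near $\overline w$, we have $\varphi<c$ on $\overline w+(W_1\setminus\{0\})$ and $\varphi\ge c$ on $\overline w+W_2$. Then small spheres of $\overline w+W_1$ around $\overline w$ do not bound in $\Omega_r$ for small $r$.
\end{rk}

In the next two lemmas, $T\colon U\to2^X$ is almost acyclic. For $A\subset U$ put
$$
G_A=\{(w,x);\ w\in A,\ x\in T(w)\},\qquad p(w,x)=w.
$$
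The set $G_A$ is compact whenever $A$ is, so $p$ is proper. An affine subspace $L\subset W$ of finite dimension $n$ is a \emph{good slice} if $\dim(M_q\cap L)\le n-q-2$ for $0\le q<n$.

\begin{lem}\label{lem-slice}
\textup{1)} Let $Q\subset W$ be compact, $W_0\subset W$ a finite-dimensional subspace, and $\varepsilon>0$. There are a good slice $L$ with $L+W_0=L$ and a continuous $\pi\colon Q\to L$ with $\|\pi(w)-w\|<\varepsilon$ on $Q$.

\textup{2)} Let $L$ be a good slice and $B\subset U$ an open ball. For every relatively open $O\subset L\cap B$, the map $p^*\colon H_c^*(O)\to H_c^*(G_O)$ is injective.
\end{lem}

\begin{proof}
1) If $\dim W<\infty$, take $L=W$. Otherwise let $L_0$ be spanned by $W_0$ and a finite $\varepsilon/2$-net of $Q$. A partition of unity gives a continuous $\pi_0\colon Q\to L_0$ moving points by at most $\varepsilon/2$. By Baire's theorem, $L=y+L_0$ is good for some $y$ with $\|y\|<\varepsilon/2$. Take $\pi=y+\pi_0$.

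2) We may assume that $n=\dim L\ge1$ and that $D=L\cap B$ is nonempty. Extend $p\colon G_D\to D$ to the one-point compactifications. The new fibre is a point, so Theorem~\ref{thm-skl} shows that $p^*$ is injective on $H_c^n(D)\cong\Kset$.

Now let $0\ne\alpha\in H_c^j(O)$. By Poincar\'e duality over a field, there is $\beta\in H^{n-j}(O)$ such that the extension by zero of $\alpha\smile\beta$ is nonzero in $H_c^n(D)$. Extension by zero commutes with $p^*$. Hence $p^*\alpha\smile p^*\beta\ne0$, and so $p^*\alpha\neq0$.
\end{proof}

The following lemma is the key step. At an essential point, one cannot choose directions of ascent continuously, even if they are allowed to depend on a point of $T(w)$.

\begin{lem}\label{lem-ascent}
Let $\varphi\colon W\to(-\infty,+\infty]$ be finite and continuous on $U$. Suppose that there are $\tau_0>0$, a finite-dimensional subspace $W_0\subset W$ and a bounded continuous map $h\colon X\to W_0$ such that
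\begin{equation}\label{eq-ascent}
\varphi(w+th(x))\ge\varphi(w)+t\qquad\text{for }w\in U,\ x\in T(w),\ 0\le t\le\tau_0.
\end{equation}
Then every $\overline w\in U$ is inessential.
\end{lem}

\begin{proof}
Assume $\overline w=0$ and $\varphi(0)=0$, and let $\overline B_r\subset U$. Choose $\tau\in(0,\tau_0]$ with $\tau\sup\|h\|\le r/2$. Then choose $\rho\in(0,r/2)$ with $\varphi<\tau$ on $B_\rho$.

Let $L$ be any good slice that meets $B_\rho$ and satisfies $L+W_0=L$. Let $n=\dim L$, let $S$ be the one-point compactification of $L$, and put
$$
D=L\cap B_r,\quad D'=L\cap B_\rho,\quad \Omega=L\cap\Omega_r,\quad\Omega'=L\cap\Omega_\rho .
$$
Consider the compact sets $G=G_{L\cap\overline B_r}$ and $G_0=G\setminus G_\Omega$, and the maps
$$
p_t\colon G\to S,\qquad p_t(w,x)=w+th(x)\qquad(0\le t\le\tau).
$$
Let $(w,x)\in G_0$. Either $\|w\|=r$, and then $p_t(w,x)\notin B_\rho$; or $\varphi(w)\ge0$, and then $\varphi(p_t(w,x))\ge t$. Consequently
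\begin{equation}\label{eq-miss}
p_t(G_0)\cap\Omega'=\varnothing\quad(0\le t\le\tau),\qquad p_\tau(G_0)\cap D'=\varnothing .
\end{equation}

Suppose first that $\Omega_r=\varnothing$. Take a slice as above, using Lemma~\ref{lem-slice} with $Q=\{0\}$. The $p_t$ form a homotopy of maps of pairs $(G,G\setminus G_D)\to(S,S\setminus D')$. Since $G_0=G$, the whole image of $p_\tau$ lies in $S\setminus D'$. Thus $p_0^*=0$. But in degree $n$, the map $p_0^*$ is the composition
$$
H_c^n(D')\xrightarrow{\ \cong\ }H_c^n(D)\xrightarrow{\ p^*\ }H_c^n(G_D),
$$
which is nonzero by Lemma~\ref{lem-slice}. So $\Omega_r\ne\varnothing$.

Next let $z$ be a reduced singular $k$-cycle in $\Omega_\rho$. Apply Lemma~\ref{lem-slice} to its support, with $\varepsilon$ smaller than the distance from this support to $W\setminus\Omega_\rho$. The linear homotopy shows that $z$ is homologous in $\Omega_\rho$ to its image under $\pi$. We may therefore assume that $z$ lies in $\Omega'$, for a slice $L$ as above.

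Let $\alpha\in H_c^{n-k}(\Omega')=H^{n-k}(S,S\setminus\Omega')$ be dual to $[z]$. As $D'$ is convex, $z$ bounds in $D'$. So the image of $\alpha$ in $H^{n-k}(S,S\setminus D')$ is zero. By \eqref{eq-miss}, the $p_t$ form a homotopy of maps $(G,G_0)\to(S,S\setminus\Omega')$, and $p_\tau$ factors through $(S,S\setminus D')$. Hence $p_0^*\alpha=p_\tau^*\alpha=0$. This time $p_0^*$ is the composition
$$
H_c^{n-k}(\Omega')\longrightarrow H_c^{n-k}(\Omega)\xrightarrow{\ p^*\ }H_c^{n-k}(G_\Omega).
$$
The second arrow is injective by Lemma~\ref{lem-slice}, so the first one sends $\alpha$ to zero. By duality, $z$ bounds in $\Omega\subset\Omega_r$.
\end{proof}

\section{Almost Acyclic Selections of Multivalued Mappings}\label{sec-main}

We can now state the main result. From here on, $\varphi$ and $V(w)$ are as in the introduction, and $P\colon E\to W$ is the projection along $V$.

\begin{thm}\label{thm-main}
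Let $E=V\oplus W$ be a Banach space, $\Phi\colon E\to\Rset$ a continuous functional, and $U\subset W$ an open set. Assume that\\
\textup{(a)} $V(w)\ne\varnothing$ for $w\in U$;\\
\textup{(b$^*$)} $\overline w\in U$ is an essential point of $\varphi$;\\
\textup{(c$^*$)} there is an almost acyclic $T\colon U\to2^V$ with $T(w)\subset V(w)$ for $w\in U$.

Then the following hold.\\
\textup{(A)} If $\Phi$ is locally Lipschitz, then $0\in\partial\Phi(\overline u)$ for some $\overline u\in T(\overline w)+\overline w$.\\
\textup{(B)} If $\dim V<\infty$, then $|d\Phi|(\overline u)=0$ for some $\overline u\in T(\overline w)+\overline w$.\\
In both cases $\Phi(\overline u)=\varphi(\overline w)$.
\end{thm}

Theorem 5 of \cite{J} is the case of (A) in which $T$ is single-valued and $\overline w$ is a global minimizer.

\begin{proof}
We first check that $\varphi$ is continuous on $U$. Let $w_0\in U$ and $\varepsilon>0$. Since $T(w_0)$ is compact, $|\Phi(v+w)-\varphi(w_0)|<\varepsilon$ for $v$ in a neighbourhood of $T(w_0)$ and $w$ near $w_0$. This neighbourhood contains $T(w)$ for $w$ near $w_0$, and continuity follows.

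Assume from now on that $\overline w=0$ and $\varphi(0)=0$, and put $K=T(0)$.

\medskip
\emph{Proof of} (A). Suppose that $0\notin\partial\Phi(v)$ for all $v\in K$. Then each $v\in K$ admits $e\in E$ with $\Phi^\circ(v;-e)<-1$. By upper semi-continuity and compactness, there are finitely many $v_i\in K$, $e_i\in E$ and $\delta_i>0$ such that
$$
\Phi^\circ(u;-e_i)<-1\quad\text{if }\|u-v_i\|<2\delta_i,
$$
and such that $N=\bigcup_i\{v\in V;\ \|v-v_i\|<\delta_i\}$ contains $K$. For $v\in N$ set
$$
\theta_i(v)=\frac{(\delta_i-\|v-v_i\|)_+}{\sum_j(\delta_j-\|v-v_j\|)_+},\qquad e(v)=\sum_i\theta_i(v)e_i .
$$
Let $\delta=\min\delta_i$. By sublinearity, $\Phi^\circ(v+y;-e(v))<-1$ for $v\in N$ and $y\in E$ with $\|y\|\le\delta$. Thus $\langle\xi,e(v)\rangle>1$ for all $\xi\in\partial\Phi(v+y)$.

Shrink $U$ around $0$ so that $U\subset B_{\delta/2}$ and $T(U)\subset N$. Choose $\tau_0>0$ with $\tau_0\max\|e_i\|\le\delta/2$. For $w\in U$, $v\in T(w)$ and $0\le t\le\tau_0$, Lebourg's theorem gives
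$$
\varphi(w+tPe(v))\ge\Phi(v+w+te(v))\ge\Phi(v+w)+t=\varphi(w)+t.
$$
The map $h=Pe$ is bounded and continuous on $X=N$, with values in the span of the $Pe_i$. By Lemma~\ref{lem-ascent} the point $0$ is inessential, contrary to (b$^*$).

\medskip
\emph{Proof of} (B). Suppose that $|d\Phi|>0$ on $K$. We show again that $0$ is inessential.

We begin by composing local deformations, in the manner of \cite{CDM}. There are points $u_1,\dots,u_l\in K$, with data $\sigma_i>0$, $\delta_i$, $\zeta_i$ as in \eqref{eq-slope}, such that the open set $N=\bigcup_iB(u_i,\delta_i/4)\subset E$ contains $K$. Let $\chi_i\colon E\to[0,1]$ be continuous, equal to $1$ on $B(u_i,\delta_i/2)$ and to $0$ outside $B(u_i,3\delta_i/4)$. Put $\eta^i_t(y)=\zeta_i(y,\chi_i(y)t)$ on $B(u_i,\delta_i)$, and $\eta_t^i(y)=y$ elsewhere. For $0\le t\le\min\delta_i/(4l)$, the map $\eta_t=\eta_t^l\circ\dots\circ\eta_t^1$ is jointly continuous in $(y,t)$. With $\sigma=\min\sigma_i$, it satisfies
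\begin{equation}\label{eq-eta}
\|\eta_t(y)-y\|\le lt,\qquad\Phi\circ\eta_t\le\Phi\ \text{ on }E,\qquad\Phi\circ\eta_t\le\Phi-\sigma t\ \text{ on }N.
\end{equation}

Identify $E$ with $V\times W$, and let $m=\dim V$. Let $r>0$ be any number so small that $B_r\subset U$ and $T(B_r)$ is bounded. Choose a closed ball $\Delta\subset V$, centred at $0$, with $T(B_r)\subset\frac12\Delta$. We also write $\Delta$ for a chain representing the fundamental class of $(\Delta,\partial\Delta)$. Put
$$
Y=V\times B_r,\qquad\Gamma=\{(v,w)\in Y;\ v\in T(w)\},\qquad Z=(Y\setminus\Gamma)\cup(V\times\Omega_r).
$$
The set $\Gamma$ is closed in $Y$. The set $Z$ is open, and it contains every point of $Y$ at which $\Phi<0$.

\begin{Claim}\label{claim}
For every open $O\subset B_r$, the map
$$
H_k(O)\to H_{m+k}\big(V\times O,(V\times O)\setminus\Gamma\big),\qquad[z]\mapsto[\Delta\times z],
$$
is injective.
\end{Claim}

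We first prove this for $O$ relatively open in $L\cap B_r$, where $L$ is a good slice of dimension $n$. The map is the K\"unneth isomorphism onto $H_{m+k}(V\times O,(V\setminus\frac12\Delta)\times O)$, followed by a map induced by inclusion. By \eqref{eq-dual}, the latter is the restriction
$$
H_c^{n-k}(O)\cong H_c^{n-k}(\tfrac12\Delta\times O)\longrightarrow H_c^{n-k}\big(\Gamma\cap(V\times O)\big).
$$
This is $p^*$, which is injective by Lemma~\ref{lem-slice}.

Now let $O$ be open in $B_r$. Suppose that $\Delta\times z=\partial a+a'$, where $a$ is a chain in $V\times O$ and $a'$ is a chain in the open set $(V\times O)\setminus\Gamma$. Let $Q\subset O$ be a compact set containing the support of $z$ and the projections of the supports of $a$ and $a'$. Take $\pi\colon Q\to L$ from Lemma~\ref{lem-slice}. If $\varepsilon$ is small, $\mathrm{id}\times\pi$ turns our relation into one of the same kind over $O\cap L$. By the first case, the image of $z$ under $\pi$ bounds in $O\cap L$. It is homologous to $z$ in $O$, so the claim is proved.

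\smallskip
The compact set $(\Delta\times\{0\})\setminus N$ lies in $Y\setminus\Gamma$, and so does $\partial\Delta\times\{0\}$. Also $\Phi\le0$ on $\Delta\times\{0\}$. Fix a small $\tau>0$. By \eqref{eq-eta}, the inclusions
\begin{gather*}
\eta_t(\Delta\times A)\subset Y,\qquad\eta_t(\partial\Delta\times A)\subset Y\setminus\Gamma\qquad(0\le t\le\tau),\\
\eta_\tau(\Delta\times A)\subset Z
\end{gather*}
hold for $A=\{0\}$. By compactness they hold for $A=B_\rho$ with some $\rho\in(0,r)$. Moreover $\eta_t(\Delta\times\Omega_\rho)\subset Z$, because $\Phi<0$ on this set. Hence the inclusion
\begin{equation}\label{eq-null}
(\Delta,\partial\Delta)\times(B_\rho,\Omega_\rho)\longrightarrow(Y,Z)
\end{equation}
is homotopic, as a map of pairs, to a map into $Z$. It is therefore zero in homology.

If $\Omega_r=\varnothing$, then $Z=Y\setminus\Gamma$, and $[\Delta\times\{0\}]=0$ in $H_m(Y,Y\setminus\Gamma)$. This contradicts Claim~\ref{claim} for $O=B_r$. So $\Omega_r\neq\varnothing$.

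Let $z$ be a reduced $k$-cycle in $\Omega_\rho$, and write $z=\partial b$ in $B_\rho$. Since \eqref{eq-null} is zero in homology, $\Delta\times b=\partial a+a'$ with $a$ in $Y$ and $a'$ in $Z$. Taking boundaries gives
$$
\partial\Delta\times b+(-1)^m\Delta\times z=\partial a'.
$$
So $[\Delta\times z]=0$ in $H_{m+k}(Z,Y\setminus\Gamma)$. By excision this group is $H_{m+k}(V\times\Omega_r,(V\times\Omega_r)\setminus\Gamma)$. Claim~\ref{claim} shows that $z$ bounds in $\Omega_r$. Thus $0$ is inessential, a contradiction.
\end{proof}

Our first corollary covers the case where the infimum of $\varphi$ is not attained. It also gives a formula of Danskin type with no convex hull and no concavity assumption; compare \cite{BQT,GYZ}. Recall that $\xi\in W^*$ is a Fr\'echet subgradient of $\varphi$ at $w$ if $\varphi(w+h)\ge\varphi(w)+\langle\xi,h\rangle-o(\|h\|)$.

\begin{cor}
Let $\Phi$ be locally Lipschitz and satisfy \textup{(a)} and \textup{(c$^*$)} with $U=W$.

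\textup{1)} If $\varphi$ is bounded below, there are $w_n\in W$, $u_n\in T(w_n)+w_n$ and $\xi_n\in\partial\Phi(u_n)$ such that $\Phi(u_n)\to\inf\varphi$ and $\|\xi_n\|\to0$.

\textup{2)} If $\xi$ is a Fr\'echet subgradient of $\varphi$ at $w$, then $\xi\circ P\in\partial\Phi(v+w)$ for some $v\in T(w)$.
\end{cor}

\begin{proof}
Adding a Lipschitz function of $Pu$ to $\Phi(u)$ does not change the sets of maximizers. Suppose that $\varphi-\xi+\varepsilon\|\cdot-w\|$ has a local minimum at $w$. Then Theorem~\ref{thm-main} and Clarke's sum rule give $v_\varepsilon\in T(w)$ with
$$
\operatorname{dist}\big(\xi\circ P,\partial\Phi(v_\varepsilon+w)\big)\le\varepsilon\|P\|.
$$
For 1), take $\xi=0$ and choose $w$ by Ekeland's principle. For 2), let $\varepsilon\to0$ and use the compactness of $T(w)$ and the upper semi-continuity of $\Phi^\circ$.
\end{proof}

Condition (b$^*$) gives access to critical values above the minimum of $\varphi$.

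\begin{cor}
Let $\Phi$ be locally Lipschitz and satisfy \textup{(a)} and \textup{(c$^*$)} with $U=W$. Suppose that $\dim W<\infty$, that $\varphi$ is coercive, and that
$$
c=\inf_\gamma\max_t\varphi(\gamma(t))>\max\{\varphi(w_0),\varphi(w_1)\},
$$
where $\gamma$ runs over the paths joining two given points $w_0,w_1\in W$. Then $c$ is a critical value of $\Phi$.
\end{cor}

\begin{proof}
We find an essential point at level $c$ by a connectedness argument, as in \cite{Katriel}. The points $w_0$ and $w_1$ lie in different components of the open set $\{\varphi<c\}$. For each $j$ they lie in one component of the compact set $\{\varphi\le c+1/j\}$. The intersection $C$ of these nested continua is a connected subset of $\{\varphi\le c\}$.

Suppose that all points at level $c$ are inessential. Then each point of $C$ is adherent to $\{\varphi<c\}$, and has a neighbourhood meeting only one component of that set. The closures of the components thus divide $C$ into disjoint relatively open sets, with $w_0$ and $w_1$ in different ones. This is impossible. Now apply Theorem~\ref{thm-main}.
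\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-model}]
By (iii) and continuity, the sets $V(w)$ are nonempty and locally uniformly bounded. The graph of $w\mapsto V(w)$ is closed, since it is defined by the inequalities $\Phi(v+w)\ge\Phi(v'+w)$, $v'\in V$. As $\dim V<\infty$, this mapping is u.s.c.\ with compact values. A nonempty compact subset of $V$ has no reduced cohomology in degrees $q\ge\dim V$. So the mapping is almost acyclic by (ii$^*$).

The function $\varphi$ is coercive by (i) and weakly lower semi-continuous by (iv). It therefore has a minimizer, and Theorem~\ref{thm-main}(B) applies.
\end{proof}

When $V$ is reflexive and infinite-dimensional, (ii) and (iii) only make the sets $V(w)$ weakly compact. This is not enough, as Example~\ref{ex-infinite} shows. Lemma~\ref{lem-ascent} can still be used in the weak topology if $\Phi$ is uniformly smooth in $w$.

\begin{thm}\label{thm-weak}
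Let $V$ be reflexive, and let $\Phi$ be locally Lipschitz and satisfy \textup{(ii)}, \textup{(iii)} and\\
\textup{(v)} the partial derivative $\Phi'_W\colon E\to W^*$ exists and is uniformly continuous on bounded sets.

Then for every essential point $\overline w$ of $\varphi$ there is $\overline u\in V(\overline w)+\overline w$ with $0\in\partial\Phi(\overline u)$. In particular, if $W$ is reflexive and \textup{(i)} and \textup{(iv)} hold, then $\min_W\max_V\Phi$ is a critical value.
\end{thm}

\begin{proof}
By (v), $\Phi'_W$ is bounded on bounded sets. So on bounded sets $\Phi$ is Lipschitz in $w$, uniformly in $v$. In particular $\Phi|_W$ is bounded on the open unit ball $U$ around $\overline w$. By (iii), there is a closed ball $A\subset V$ containing $0$ such that $\Phi(v+w)<\Phi(w)$ for $v\notin A$ and $w\in U$. Give $A$ the weak topology, in which it is compact.

Each $\Phi(\cdot+w)$ is continuous and quasi-concave, hence weakly u.s.c. By the Lipschitz bound, $\Phi$ is u.s.c.\ on $A\times W$ and $\varphi$ is Lipschitz on $U$. The mapping $w\mapsto V(w)$ from $U$ to $2^A$ thus has nonempty convex values and a closed graph. It is therefore u.s.c.\ with compact contractible values, hence almost acyclic.

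Suppose that $\Phi'_W(v+\overline w)\ne0$ for every $v\in V(\overline w)$. For such a $v$, choose $h_v\in W$ with $\langle\Phi'_W(v+\overline w),h_v\rangle>4$. By (v), there is $s>0$ such that $\langle\Phi'_W(\cdot),h_v\rangle$ oscillates by at most $1$ on each segment $[u-sh_v,u]$ with $u\in A+U$. The inequality
$$
\Phi(v'+w-sh_v)<\varphi(w)-3s
$$
then holds at $(v',w)=(v,\overline w)$. By upper semi-continuity it holds on an open neighbourhood $N_v\times U_v$ of this point in $A\times U$. If in addition $v'\in V(w)$, then $\varphi(w)=\Phi(v'+w)$, and the mean value theorem gives
$$
\langle\Phi'_W(v'+w),h_v\rangle>2.
$$

Cover $V(\overline w)$ by finitely many sets $N_{v_i}$. Take continuous functions $\theta_i\colon A\to[0,1]$, vanishing outside $N_{v_i}$, whose sum is $1$ on a neighbourhood of $V(\overline w)$. Put $h=\sum\theta_ih_{v_i}$. After shrinking $U$ around $\overline w$, we have $\langle\Phi'_W(v+w),h(v)\rangle>2$ for all $w\in U$ and $v\in V(w)$. By (v), there is $\tau_0>0$ such that, for these $v$ and $w$,
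$$
\varphi(w+th(v))\ge\Phi(v+w+th(v))\ge\varphi(w)+t\qquad(0\le t\le\tau_0).
$$
By Lemma~\ref{lem-ascent}, $\overline w$ is inessential, a contradiction.

So $\Phi'_W(\overline u)=0$ for some $\overline u\in V(\overline w)+\overline w$. For $g\in V$ and $k\in W$ we have $\Phi(\overline u-tg)\le\Phi(\overline u)$, and hence
$$
\Phi^\circ(\overline u;g+k)\ge\limsup_{t\downarrow0}\frac{\Phi(\overline u+tk)-\Phi(\overline u-tg)}{t}\ge0.
$$
Thus $0\in\partial\Phi(\overline u)$. For the last assertion, $\varphi$ has a minimizer as in the proof of Theorem~\ref{thm-model}.
\end{proof}

\section{The Sharpness of the Hypotheses}\label{sec-ex}

In the examples we write $\Phi(v,w)$ for $\Phi(v+w)$.

\begin{ex}[(c$^*$) is strictly weaker than (c)]\label{ex-nosel}
Let $V=W=\Rset$ and
$$
\Phi(v,w)=vw-(|v|-1)_+^2+w^2.
$$
This functional is $C^1$, concave in $v$, and satisfies (i)--(iv). We have $V(0)=[-1,1]$, and $V(w)=\{\operatorname{sgn}w+w/2\}$ for $w\ne0$. So no continuous selection exists.

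Nonempty exceptional sets add further generality. Let $V=\mathbb C$, $W=\Rset^3$ and
$$
\Phi(v,w)=|w|\operatorname{Re}\big(ve^{-i\pi w_1/|w|}\big)-(|v|^2-1)^2+|w|^2,
$$
where the first term is $0$ at $w=0$. This functional is locally Lipschitz, and $0$ minimizes $\varphi$. For $w\ne0$ the maximizer is unique. As $w\to0$, these maximizers accumulate at every point of the unit circle $V(0)$. So there is no u.s.c.\ selection with compact acyclic values. Yet (c$^*$) holds, since the only exceptional set, $M_1=\{0\}$, has codimension $3$.
\end{ex}

\begin{ex}[The codimension $q+2$ is optimal]\label{ex-sharp}
Fix $q\ge0$ and let $V=\Rset^{q+1}$. Let $W$ be any Hilbert space of dimension at least $q+1$, finite or not, and let $J\colon V\to W$ be a linear isometry. The polynomial
$$
\Phi(v,w)=\langle Jv,w\rangle-(|v|^2-1)^2+\|w\|^2
$$
satisfies (i), (iii) and (iv). If $J^*w=0$, then $V(w)$ is the sphere $S^q$. Otherwise $V(w)$ is the single point $sJ^*w/|J^*w|$, where $s>1$ solves $4s(s^2-1)=|J^*w|$. The only exceptional set is thus $M_q=\ker J^*$, a subspace of codimension $q+1$.

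Since $\varphi(w)\ge\|w\|^2$ and $\varphi(0)=0$, the minimax value is $0$. It is not critical. Indeed, $\Phi'_W=0$ forces $w=-Jv/2$, and then $\Phi=-|v|^2/4-(|v|^2-1)^2<0$.
\end{ex}

\begin{ex}[(b$^*$) cannot be replaced by $0\in\partial\varphi(\overline w)$]
Let $V=\Rset$, $W=\Rset^2$, $a(w)=w_1+|w_2|$ and
$$
\Phi(v,w)=v\,a(w)+w_2/2-(|v|-1)_+^2 .
$$
Conditions (a) and (c$^*$) hold, and $\varphi=|a|+a^2/4+w_2/2$. Hence $\partial\varphi(0)=[-1,1]\times[-\frac12,\frac32]$ contains $0$. But the $W$-component of any element of $\partial\Phi(v,w)$ has the form $(v,\frac12+sv)$ with $|s|\le1$. So $\Phi$ has no critical point.
\end{ex}

\begin{ex}[Part (B) fails for every infinite-dimensional $V$]
If $\dim V=\infty$, the closed unit ball of $V$ retracts onto the unit sphere \cite{Dug}. So there is a continuous map $\kappa$ from $V$ to this sphere with $\kappa(v)=v/\|v\|$ for $\|v\|\ge1$. Considering separately $\|v\|\ge t/3$ and $\|v\|<t/3$, one finds
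$$
\|v+t\kappa(3v/t)\|\ge\|v\|+t/3\qquad(t>0).
$$
Hence $\Phi(v,w)=\|w\|^2-\|v\|$ has weak slope at least $1/3$ everywhere, although it satisfies (a), (b) and (c).
\end{ex}

\begin{ex}[Weak compactness is not enough]\label{ex-infinite}
Let $V=L^2(\Rset)$ and $W=\Rset$. Fix $\chi\in C_c^\infty(\Rset)$ with $\|\chi\|=1$. Put $\gamma(0)=0$ and $\gamma(w)=|w|\,\chi(\cdot-\log|w|)$ for $w\neq0$, and define
$$
\Phi(v,w)=w+w^2+2\langle v,\gamma(w)\rangle-(\|v\|-1)_+^2 .
$$
Both $\gamma(w)/w$ and
$$
\gamma'(w)=\operatorname{sgn}(w)\,(\chi-\chi')(\cdot-\log|w|)
$$
are bounded and tend weakly to $0$ as $w\to0$. So both partial derivatives of $\Phi$ exist everywhere and are continuous. Thus $\Phi\in C^1(E)$, and $\Phi'_W(v,0)=1$ for all $v$.

The functional is concave in $v$ and satisfies (i)--(iv). It is also weakly u.s.c.\ on $E$. Indeed, $\langle v,\gamma(w)\rangle$ is weakly continuous on bounded sets, and the sets $\{\Phi\ge a,\ |w|\le R\}$ are bounded.

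Nevertheless $\Phi$ has no critical point at all. There is none with $w=0$. If $w\ne0$, the derivative in $v$ vanishes only at $v=(1+|w|)\gamma(w)/|w|$. Since $\langle\gamma(w),\gamma'(w)\rangle=w$, at that point
$$
\Phi'_W(v,w)=1+2\operatorname{sgn}w+4w\ne0.
$$
This disproves \cite[Theorem 9]{J} as stated. It also shows that $\Phi\in C^1$ cannot replace (v) in Theorem~\ref{thm-weak}, and that the weak topology of $V$ cannot replace the norm topology in (c$^*$).
\end{ex}

\end{document}
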